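# Sharp Rates for Distributed Random Reshuffling over Networks after Any Number of Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed random reshuffling (D-RR) for $n$ networked agents, each holding $m$ smooth and strongly convex functions with condition number $\kappa$. Huang, Li, Milzarek, Pu and Qiu bounded its squared error after $T$ epochs by $\mathcal O(1/(\gamma^3mT^2))$, where $\gamma$ is the spectral gap. This bound shows no speedup in $n$, and it improves on distributed stochastic gradient descent (DSGD) only after many epochs. Under the same assumptions we prove the rate
$$\mathcal O\Big(\frac{\min\{1,\kappa/T\}}{nmT}+\frac{\kappa}{\gamma^2m^2T^2}\Big)$$
for every $T\ge1$ with $mT\ge\kappa$. The stepsizes, and the exponential decay of the initial error, do not depend on the network. The rate follows from a finer bound involving the whole spectrum of the mixing matrix. For every positive semidefinite, vertex-transitive mixing matrix we prove a lower bound that matches the finer bound up to an absolute constant. The lower bound covers all sampling rules and all nonincreasing stepsizes up to the inverse smoothness constant. In particular, on these networks D-RR is as good as DSGD in the worst case from the first epoch on.

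## I. Introduction

A network of $n$ agents wishes to solve
$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1m\sum_{\ell=1}^mf_{i,\ell}(x).\tag{1}$$
Agent $i$ knows only its own $m\ge2$ components and communicates only with its neighbors. The basic method alternates a gradient step on one local component with an averaging step. Independent sampling of the components gives DSGD. Visiting them in a fresh random order in each epoch gives D-RR, introduced by Huang et al. [1].

Suppose that the components are $\mu$-strongly convex and $L$-smooth. The main result of [1], its Theorem 1, gives the rate $\mathcal O(1/(\gamma^3mT^2))$ for stepsizes of order at most $\gamma\mu/L^2$. The leading term for DSGD is $1/(nmT)$, so this guarantee is the better one only when $T\gtrsim n/\gamma^3$. Two questions remain: *Does reshuffling on a network really need many epochs to catch up with independent sampling, and what is its exact worst-case rate?*

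We show that it needs no such waiting time, and we determine the rate in all parameters on a large class of networks.

### A. Related Work

Koloskova et al. [3] analyze DSGD in terms of the spectral gap. Vogels et al. [4] and Takezawa et al. [5] show that the effect of independent noise depends on the whole spectrum. The spectral quantity used below is a truncated version of the one in [5]. These analyses rely on unbiased gradients.

For a single agent, Mishchenko et al. [6] obtain the rate $\tilde{\mathcal O}(1/(mT^2))$ by comparing the iterates with moving reference points. We adopt this idea. Liu [7] proves that single-agent reshuffling is never worse than SGD on smooth convex problems for stepsizes of order up to $1/L$. That proof exchanges two entries of the permutation, following [8], [9], and so does ours. The survey [10] reviews related last-iterate results. With a central server, Yun et al. [11] obtain $\tilde{\mathcal O}(1/(nmT^2))$ for $T\gtrsim\kappa$, with constant-stepsize lower bounds that are tight up to powers of $\kappa$.

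The closest work on networks is that of Huang, Zhou and Pu [2]. They combine reshuffling with gradient tracking (GT-RR) and exact diffusion (ED-RR), and obtain $\mathcal O(1/(\gamma mT^2))$ under the weaker Polyak–Łojasiewicz condition. This bound also has no speedup in $n$. Variance-reduced methods such as [12] converge linearly and lie outside the class studied here.

Piecewise quadratic functions are used for single-agent lower bounds in [13], [14], and [15] uses high dimension to treat all permutations at once. Our construction draws on both ideas.

| Method | Rate |
|---|---|
| DSGD [3] (up to logarithms) | $1/(nmT)+1/(\gamma^2m^2T^2)$ |
| D-RR [1] | $1/(\gamma^3mT^2)$ |
| GT-RR, ED-RR [2] | $1/(\gamma mT^2)+1/(\gamma^2T^4)$ |
| D-RR, Corollaries 1 and 2 | $1/(nmT^2)+1/(\gamma^2m^2T^2)$ |
| D-RR with corrections, Corollary 3 | $1/(nmT^2)+1/(\gamma m^2T^2)$ |

*Table I. Rates for strongly convex problems. Problem constants and exponentially decaying terms are omitted.*

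### B. Main Contributions

Theorem 1 bounds the last iterate of D-RR on every network, at every iteration, for stepsizes up to $1/(5L)$. With the stepsizes of [1], it replaces the factor $1/(\gamma^3m)$ by $1/(nm)+1/(\gamma^2m^2)$. The main difficulty is the range $T<\kappa$. There the cancellation of noise over an epoch no longer suffices, and one must show that the bias of shuffled gradients is itself reduced by averaging over the network.

Theorem 2 gives a matching lower bound on walk-regular networks with positive semidefinite weights. It is sharp in $n$, $m$, $T$, $\kappa$, the spectrum, the noise and the heterogeneity, with no logarithmic gap.

D-RR improves on the rate of [2] when $m\gamma\gg1$. Corollary 3 shows that occasional local corrections remove the heterogeneity term, which extends the improvement to all spectral gaps.

### C. Notation

Iterations are counted by $k=0,1,\dots$, and epoch $t$ consists of $k=mt,\dots,mt+m-1$. Bold letters denote $n\times p$ matrices with one row per agent. For these we use the normalized inner product $\langle\mathbf u,\mathbf v\rangle=\frac1n\sum_i\langle u_i,v_i\rangle$ and its norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

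Let $x^*$ solve (1), and put $\kappa=L/\mu$, $g_i=\nabla f_i(x^*)$ and $\xi_{i,\ell}=\nabla f_{i,\ell}(x^*)-g_i$. The noise, the heterogeneity and the error are measured by
$$\sigma_i^2=\frac1m\sum_\ell\|\xi_{i,\ell}\|^2,\quad \sigma^2=\frac1n\sum_i\sigma_i^2,\quad \zeta^2=\|\mathbf g\|^2,\quad \Delta_k=\frac1n\sum_i\mathbb E\|x_i^k-x^*\|^2.$$
The constant $\sigma_*^2$ of [1] equals $\sigma^2+\zeta^2$.

### D. Organization

Section II states the algorithm and outlines both arguments. Sections III and IV establish the upper and lower bounds. Section V evaluates them on standard networks, and Section VI concludes. The lemmas are proved in the appendices.

## II. The Distributed Random Reshuffling Algorithm

We work in the strongly convex setting of [1].

**Assumption 1.** The mixing matrix $W=[w_{ij}]$ is symmetric and entrywise nonnegative, $W\mathbf 1=\mathbf 1$, and $\rho:=\|W-\mathbf 1\mathbf 1^\top/n\|_2<1$. We write $\gamma=1-\rho$.

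**Assumption 2.** Every $f_{i,\ell}$ is $\mu$-strongly convex and $L$-smooth.

### A. Algorithm

Starting from deterministic points $x_i^0$, the agents iterate
$$x_i^{k+1}=\sum_{j=1}^nw_{ij}\big(x_j^k-\alpha_k\nabla f_{j,\pi_j^k}(x_j^k)\big).\tag{2}$$
A *sampling rule* is any way of choosing the indices $\pi_i^k\in[m]$. It may be random, adaptive, or coordinated among agents. In D-RR the indices of an agent in an epoch form a uniform permutation, independently across agents and epochs. In DSGD all indices are independent and uniform.

Set
$$\beta_k=1-\mu\alpha_k,\qquad P_{j,k}=\prod_{s=j}^{k-1}\beta_s,\qquad \omega_{j,k}=\alpha_jP_{j+1,k}.$$

**Definition 1.** A positive nonincreasing sequence $(\alpha_k)$ is *regular* if $\alpha_0\le1/(5L)$ and $\alpha_jP_{j+1,k}^{1/4}\le2\alpha_k$ for all $j<k$.

Regularity implies
$$\omega_{j,k}\le2\alpha_k,\qquad \beta_k\ge\tfrac45,\qquad 2\alpha_k/\beta_k\le1/(2L).\tag{3}$$

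### B. Roadmap: Upper Bound

Let $\nu$ be the measure on the spectrum of $W$ defined by $\int\psi\,d\nu=\frac1n\sum_i\sigma_i^2\,\psi(W)_{ii}$. Its total mass is $\sigma^2$, and $\nu(\{1\})=\sigma^2/n$. Define
$$V_\tau=\frac1n\sum_i\sigma_i^2\sum_{s=1}^\tau(W^{2s})_{ii}=\int\sum_{s=1}^\tau\lambda^{2s}\,d\nu,\qquad V^-=\int_{\lambda<0}\frac{\lambda^2}{1-\lambda^2}\,d\nu.$$
With $\tau(\alpha)=\lceil1/(\alpha L)\rceil$, the error level at stepsize $\alpha$ will be $\Phi=\Phi_\sigma+\Phi_\zeta$, where
$$\Phi_\sigma(\alpha)=\kappa\alpha^2\min\{V_{\tau(\alpha)},\,V_m+V^-\},\qquad
\Phi_\zeta(\alpha)=\rho^2\zeta^2\min\Big\{\frac{\kappa\alpha^2}{\gamma^2},\frac{\alpha}{\mu\gamma},\frac1{\mu^2}\Big\}.\tag{4}$$
The increments of $V_\tau$ are nonincreasing, so $V_s\ge(s/\tau)V_\tau$ for $s\le\tau$. Also $\tau(\alpha)\le2/(\alpha L)$ when $\alpha\le1/L$. Hence
$$\Phi(\alpha)\le2\Phi(\alpha'),\qquad\Phi(\alpha')\le(\alpha'/\alpha)^2\Phi(\alpha)\qquad(\alpha\le\alpha'\le1/L),\tag{5}$$
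and the same holds for $\Phi_\sigma$. Separating the eigenvalue $1$ gives
$$\min\{V_\tau,V_m+V^-\}\le\frac{\sigma^2\min\{\tau,m\}}n+\frac{2\rho^2\sigma^2}\gamma.\tag{6}$$

Put $u_i^k=x_i^k-x^*$ and $d_{i,\ell}(u)=\nabla f_{i,\ell}(x^*+u)-\nabla f_{i,\ell}(x^*)-\mu u$. Abbreviate $\xi_i^k=\xi_{i,\pi_i^k}$ and $d_i^k=d_{i,\pi_i^k}(u_i^k)$. Then (2) reads
$$\mathbf u^{k+1}=W\big(\beta_k\mathbf u^k-\alpha_k(\mathbf d^k+\boldsymbol\xi^k+\mathbf g)\big).$$

Fix the final iteration $N$ and let $\tau=\tau(\alpha_N)$. The analysis has two free choices. The first is a switch $\chi\in\{0,1\}$. The second is one of the pairs
$$(A,V)=(W^{2\tau},V_\tau)\qquad\text{or}\qquad(A,V)=(0,V_m+V^-).$$
We decompose $\mathbf u^k=\mathbf y^k+\mathbf b^k+\mathbf e^k$, where
$$\mathbf y^k=-\sum_{j<k}\omega_{j,k}W^{k-j}(I-A)\boldsymbol\xi^j,\qquad\mathbf b^k=-(1-\chi)\sum_{j<k}\omega_{j,k}W^{k-j}\mathbf g.$$
The residual satisfies $\mathbf e^0=\mathbf u^0$ and
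$$\mathbf e^{k+1}=W\big(\beta_k\mathbf e^k-\alpha_k(\mathbf d^k+A\boldsymbol\xi^k+\chi\mathbf g)\big).\tag{7}$$
Finally, set
$$\Gamma=V+(1-\chi)\frac{\rho^2\zeta^2}{\gamma^2},\qquad q=\frac1n\sum_i\sigma_i^2A_{ii}\le\frac V\tau\le\alpha_NLV.\tag{8}$$

The proof has three steps.

1. Lemma 2 bounds the linear part $\mathbf y^k+\mathbf b^k$ by a spectral computation.
2. The residual receives only noise that has been averaged by $A$. Lemma 3 shows that the bias of this noise is governed by $q$, which can be as small as $\sigma^2/n$.
3. Lemma 4 gives a recursion for the residual. After summation over time, its negative term cancels the rest of the bias.

### C. Roadmap: Lower Bound

**Assumption 3.** $W$ is positive semidefinite and walk-regular, that is, each power of $W$ has a constant diagonal.

Vertex-transitive weights are walk-regular. Thus lazy uniform weights on rings, tori, hypercubes and complete graphs all qualify. Under Assumption 3,
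$$\Phi_\sigma(\alpha)=\kappa\alpha^2\sigma^2R_{\min\{m,\tau(\alpha)\}},\qquad R_\tau:=\frac1n\sum_{s=1}^\tau\operatorname{tr}W^{2s}.$$

Write $x=(u,z)\in\mathbb R^{p-1}\times\mathbb R$. For $L'\in[2\mu,L]$, let $c=\sqrt{\mu/L'}$ and $\mathcal K=\{(u,z):\|u\|\le cz\}$. Our hard problems are
$$f_{i,\ell}(x)=\varphi(x)+\langle g_i+\xi_{i,\ell},u\rangle,\qquad\varphi(x)=\frac\mu2\|x\|^2+\frac{L'-\mu}2\operatorname{dist}(x,\mathcal K)^2,\tag{9}$$
with $\sum_ig_i=0$ and $\sum_\ell\xi_{i,\ell}=0$. Half the squared distance to a closed convex set is convex and $1$-smooth. Therefore Assumption 2 holds, and $x^*=0$.

Lemma 5 shows that displacements of $u$ in any direction accumulate in the coordinate $z$. Lemmas 6 and 7 show that noise and heterogeneity force such displacements.

## III. Convergence Analysis: Upper Bound

Throughout this section, Assumptions 1 and 2 hold and the sampling rule is that of D-RR. Lemmas 2–4 assume regular stepsizes.

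### A. Supporting Lemmas

We first list three regular schedules. The second contains the schedule of [1, Theorem 1]. The third is a two-phase schedule of the kind used by Stich [16].

**Lemma 1.** *The following stepsizes are regular.*

*(a) $\alpha_k=\alpha\le1/(5L)$. Here $P_{0,N}\le e^{-\alpha\mu N}$.*

*(b) $\alpha_k=\dfrac{\theta}{m\mu(\lfloor k/m\rfloor+K)}$ with $\theta\ge4$ and $K\ge\max\{1,5\kappa\theta/m\}$. Here $P_{0,mT}\le\big(\frac K{T+K}\big)^\theta$.*

*(c) $\alpha_k=\dfrac4{\mu(20\kappa+(k-N/2)_+)}$. Here $P_{0,N}\le e^{-N/(10\kappa)}$.*

*Moreover, every regular sequence satisfies*
$$\sum_{k<N}\omega_{k,N}\le\frac1\mu,\qquad\sum_{k<N}\omega_{k,N}\alpha_k\le\frac{4\alpha_N}\mu,\qquad\sum_{k<N}\omega_{k,N}\alpha_k^2\le\frac{8\alpha_N^2}\mu.\tag{10}$$

*Proof.* See Appendix A-A. ∎

**Lemma 2.** *For every $k$, $\ \mathbb E\|\mathbf y^k+\mathbf b^k\|^2\le160\,\alpha_k^2\Gamma$.*

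*Proof.* See Appendix A-B. ∎

The next lemma is the key estimate. Its left-hand side would vanish under independent sampling. Let $k_0=m\lfloor k/m\rfloor$ be the start of the epoch containing $k$.

**Lemma 3.** *For every $k$,*
$$\big|\mathbb E\langle\mathbf e^k,A\boldsymbol\xi^k\rangle\big|\le10\alpha_kq+\frac1m\sum_{j=k_0}^{k-1}\omega_{j,k}\,\mathbb E\|\mathbf d^j\|^2.$$

*Proof.* See Appendix A-C. ∎

**Remark 1.** The proof exchanges two samples of one agent. Bounding the effect of this exchange in the Euclidean norm of the whole network would produce $\sqrt{(A^2)_{ii}}\ge n^{-1/2}$ in place of $A_{ii}$, and the linear speedup would be lost. We instead follow the perturbation agent by agent. Entrywise estimates of this type were used for generalization bounds by Le Bars et al. [17].

### B. Preliminary Results

Combining Lemmas 2 and 3 with (7) gives the following recursion.

**Lemma 4.** *For every $k$,*
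$$\begin{aligned}\mathbb E\|\mathbf e^{k+1}\|^2\le{}&\beta_k\mathbb E\|\mathbf e^k\|^2-\frac{\alpha_k}{2L}\mathbb E\|\mathbf d^k\|^2+\frac{2\alpha_k}m\sum_{j=k_0}^{k-1}\omega_{j,k}\mathbb E\|\mathbf d^j\|^2\\&+160L\alpha_k^3\Gamma+23\alpha_k^2q+\frac{\chi\,\alpha_k^2\rho^2\zeta^2}{\max\{\gamma,\mu\alpha_k\}}.\end{aligned}$$

*Proof.* See Appendix A-D. ∎

### C. Main Results: Upper Bound

**Theorem 1.** *Under Assumptions 1 and 2, D-RR with regular stepsizes satisfies, for every $N\ge1$,*
$$\Delta_N\le2P_{0,N}\Delta_0+3100\,\Phi(\alpha_N).$$

*Proof.* Multiply the inequality of Lemma 4 by $P_{k+1,N}$ and sum over $k<N$. For $j<k$ we have $\omega_{j,k}P_{k+1,N}=\omega_{j,N}/\beta_k$. The coefficient of $\mathbb E\|\mathbf d^j\|^2$ in the sum is therefore
$$\omega_{j,N}\Big(-\frac1{2L}+\frac1m\sum_k\frac{2\alpha_k}{\beta_k}\Big),$$
where $k$ ranges over the indices with $j<k<N$ in the epoch of $j$. There are fewer than $m$ of these, so the coefficient is nonpositive by (3). Using (8) and (10) for the other terms,
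$$\mathbb E\|\mathbf e^N\|^2\le P_{0,N}\Delta_0+(1280+92)\kappa\alpha_N^2\Gamma+4\chi\rho^2\zeta^2\min\Big\{\frac{\alpha_N}{\mu\gamma},\frac1{\mu^2}\Big\}.$$
Lemma 2 gives $\Delta_N\le2\mathbb E\|\mathbf e^N\|^2+320\alpha_N^2\Gamma$. The claim follows by taking the best of the four choices of $(A,V)$ and $\chi$. ∎

The first corollary is the direct improvement of [1, Theorem 1].

**Corollary 1.** *With schedule (b), for every $T\ge1$,*
$$\Delta_{mT}\lesssim\Big(\frac K{T+K}\Big)^\theta\Delta_0+\frac{\theta^2\kappa}{\mu^2(T+K)^2}\Big(\frac{\sigma^2}{nm}+\frac{\rho^2\sigma^2}{\gamma m^2}+\frac{\rho^2\zeta^2}{\gamma^2m^2}\Big).$$

*Proof.* Combine Theorem 1, Lemma 1(b) and (6). ∎

**Corollary 2.** *Let $N=mT\ge\kappa$. With schedule (c),*
$$\Delta_N\lesssim e^{-N/(10\kappa)}\Delta_0+\Phi\Big(\frac1{\mu N}\Big),$$
*and*
$$\Phi\Big(\frac1{\mu N}\Big)\lesssim\frac{\sigma^2}{\mu^2nmT}\min\Big\{1,\frac\kappa T\Big\}+\frac{\kappa\rho^2}{\mu^2m^2T^2}\Big(\frac{\sigma^2}\gamma+\frac{\zeta^2}{\gamma^2}\Big).\tag{11}$$

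*Proof.* Since $\alpha_N\le8/(\mu N)$, (5) gives $\Phi(\alpha_N)\le64\,\Phi(1/(\mu N))$. Now apply Theorem 1 and Lemma 1(c). For (11), use (6) with $\tau=\lceil N/\kappa\rceil\le2N/\kappa$. ∎

**Remark 2.** Replacing $\min\{1,\kappa/T\}$ by $1$ in (11) gives the usual DSGD rate [3], written for squared distances. Thus D-RR has the linear speedup of DSGD even for $T=1$. For $T>\kappa$ its first term is smaller by the factor $T/\kappa$.

The term in $\zeta$ can be removed by local control variates, an idea familiar from SCAFFOLD [18]. Let $N_0$ be the least multiple of $m$ with $N_0\ge C_0\kappa^{3/2}/\gamma$, where $C_0$ is a large absolute constant. Let $N=mT\ge N_0$. A *run* means D-RR on the components $f_{i,\ell}(x)-\langle h_i,x\rangle$, started from the current iterates, with schedule (c) tuned to the length of the run.

Start with $\mathbf h=0$ and perform $\lfloor N/N_0\rfloor$ runs of length $N_0$. After each one, update
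$$\mathbf h\leftarrow\mathbf h+(I-W^{N_0})(\nabla F(\mathbf x)-\mathbf h),$$
where $\nabla F(\mathbf x)$ has rows $\nabla f_i(x_i)$. Finish with one run of length $N$. Each agent uses at most $3N$ component gradients and $3N$ communication rounds.

**Corollary 3.** *The output of this procedure has error*
$$\lesssim2^{-N/N_0}\Big(\Delta_0+\frac{\zeta^2}{L^2}\Big)+\Phi_\sigma\Big(\frac1{\mu N}\Big).$$

*Proof.* The rows of $\mathbf h$ always sum to zero. Each shifted problem therefore has the same $x^*$ and $\sigma_i$, and its heterogeneity is $\|\mathbf g-\mathbf h\|^2$.

Let $\Delta$ and $Z=\mathbb E\|\mathbf g-\mathbf h\|^2/(8L^2)$ be the values before a short run, and let $\Delta',Z'$ be the values after the following update. Put $S_0=\Phi_\sigma(1/(\mu N_0))$. Corollary 2, applied conditionally on the past, gives
$$\Delta'\lesssim e^{-N_0/(10\kappa)}\Delta+\frac{\kappa^3}{\gamma^2N_0^2}Z+S_0.\tag{12}$$
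The new value of $\mathbf g-\mathbf h$ is $W^{N_0}(\mathbf g-\mathbf h)-(I-W^{N_0})(\nabla F(\mathbf x)-\mathbf g)$, so $Z'\le2\rho^{2N_0}Z+\Delta'$. For $C_0$ large enough, it follows that $\Delta'+Z'\le\frac12(\Delta+Z)+\mathcal O(S_0)$.

Before the last run we therefore have $\Delta+Z\lesssim2^{-N/N_0}(\Delta_0+\zeta^2/L^2)+S_0$. By (12) with $N$ in place of $N_0$, the final error is $\lesssim(N_0/N)^2(\Delta+Z)+\Phi_\sigma(1/(\mu N))$. Finally, $(N_0/N)^2S_0\le\Phi_\sigma(1/(\mu N))$ by (5). ∎

## IV. Convergence Analysis: Lower Bound

In this section, Assumptions 1 and 3 hold and $\kappa\ge4$. Fix deterministic stepsizes with
$$\frac1L\ge\alpha_0\ge\dots\ge\alpha_{N-1}\ge0,\qquad\mu\sum_{k<N}\alpha_k\ge5,\qquad\text{and set }\ a=\max\Big\{\alpha_{N-1},\frac1{\mu N}\Big\}.\tag{13}$$

### A. Supporting Lemmas

The *mass* of a set of iterations is the sum of $\mu\alpha_k$ over it. A single iteration has mass at most $1/4$, and the iterations with $\alpha_k<a$ have total mass at most $1$. Hence the iterations with $\alpha_k\ge a$ form an initial segment of mass at least $4$.

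Let $\mathcal I$ be the shortest final part of that segment with mass at least $2$. Its mass is at most $9/4$. The mass before $\mathcal I$ is at least $1$, and the mass after it is at most $1$.

We run (2) on problem (9) from $x_i^0=0$. Write $r_k=\frac1n\sum_i\|u_i^k\|$ and $\bar z^k=\frac1n\sum_iz_i^k$.

**Lemma 5.** *Along every sequence of indices, $\nabla_u\varphi(x_i^k)=\eta_i^ku_i^k$, where $\eta_i^k\in[\mu,L']$ is a function of $\|u_i^k\|$ and $z_i^k$. Moreover,*
$$\bar z^N\gtrsim\sqrt{\mu L'}\,\sum_{k\in\mathcal I}\alpha_kr_k.$$

*Proof.* See Appendix B-A. ∎

**Lemma 6.** *Let $L'=L$ and $\mathbf g=0$. There are vectors $\xi_{i,\ell}\in\mathbb R^{nm}$ with $\sigma_i=\sigma$ such that, along every sequence of indices,*
$$\sum_{k\in\mathcal I}\alpha_kr_k\gtrsim\frac{a\sigma}\mu\sqrt{R_{\min\{m,\tau(a)\}}}\,.$$
*For DSGD the same bound holds in expectation with $R_{\tau(a)}$ on the right.*

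*Proof.* See Appendix B-B. ∎

**Lemma 7.** *Let all $\xi_{i,\ell}=0$, and let $\rho>0$. There are vectors $g_i\in\mathbb R^n$ with $\|\mathbf g\|=\zeta$ such that, for every $L'\in[2\mu,L]$,*
$$\sum_{k\in\mathcal I}\alpha_kr_k\ge\frac{\rho a\zeta}{\mu(\gamma+aL')}.$$

*Proof.* See Appendix B-C. ∎

### B. Main Results: Lower Bound

Given $\sigma,\zeta,D\ge0$, let $\mathcal P(D)$ be the class of problems and initial points, in any dimension, that satisfy Assumption 2 and have noise at most $\sigma^2$, heterogeneity at most $\zeta^2$, and $\Delta_0\le D^2$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $\kappa\ge4$, and let the stepsizes satisfy (13). There is a problem in $\mathcal P(0)$, of dimension at most $nm+1$, on which every sampling rule has*
$$\Delta_N\gtrsim\Phi(a).$$
*There is also such a problem on which DSGD has $\Delta_N\gtrsim\kappa a^2\sigma^2R_{\tau(a)}+\Phi_\zeta(a)$.*

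*Proof.* We have $\Delta_N\ge(\mathbb E\bar z^N)^2$. On the problem of Lemma 6, Lemma 5 thus gives $\Delta_N\gtrsim\Phi_\sigma(a)$ for every rule, and $\Delta_N\gtrsim\kappa a^2\sigma^2R_{\tau(a)}$ for DSGD.

If $\rho=0$, then $\Phi_\zeta=0$ and we are done. Otherwise Lemmas 5 and 7 give a second problem with
$$\Delta_N\gtrsim\rho^2\zeta^2\cdot\frac{L'a^2}{\mu(\gamma+aL')^2}.$$
Choose $L'$ as the point of $[2\mu,L]$ nearest to $\gamma/a$. The last fraction is then at least

- $\kappa a^2/(4\gamma^2)$ if $\gamma/a\ge L$;
- $a/(4\mu\gamma)$ if $2\mu\le\gamma/a\le L$;
- $1/(8\mu^2)$ if $\gamma/a\le2\mu$.

In each case $\Delta_N\gtrsim\Phi_\zeta(a)$. Take whichever of the two problems gives the larger bound. ∎

**Corollary 4.** *Let Assumptions 1 and 3 hold, with $\kappa\ge4$ and $N=mT\ge\kappa$. Put $\Phi^*=\Phi(1/(\mu N))$, that is,*
$$\Phi^*=\frac{\kappa\sigma^2R_{\min\{m,\lceil N/\kappa\rceil\}}}{\mu^2N^2}+\frac{\rho^2\zeta^2}{\mu^2}\min\Big\{\frac\kappa{\gamma^2N^2},\frac1{\gamma N},1\Big\}.$$
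*If $e^{-N/(10\kappa)}D^2\le\Phi^*\le D^2$, then*
$$\inf\ \sup_{\mathcal P(D)}\Delta_N\asymp\Phi^*,$$
*where the infimum is over all sampling rules and all deterministic nonincreasing stepsizes in $[0,1/L]$. D-RR with schedule (c) attains this order.*

*Proof.* Corollary 2 gives the upper bound. If the total mass is at least $5$, the lower bound follows from Theorem 2 and (5). Otherwise let every component be $\frac\mu2\|x\|^2$, and start all agents at one point of norm $D$. Since $1-t\ge e^{-2t}$ on $[0,\frac12]$, we get $\Delta_N=P_{0,N}^2D^2\ge e^{-20}\Phi^*$. ∎

**Remark 3.** The lower bound for DSGD contains $R_{\tau(a)}$, while the upper bound for D-RR contains $R_{\min\{m,\tau(a)\}}$. So the advantage of reshuffling is a true separation between the methods. For example, if $\zeta=0$ and the other parameters are fixed, the ratio of their worst-case errors grows at least linearly in $T$.

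## V. Examples

### A. Complete Graph

For $W=\mathbf 1\mathbf 1^\top/n$, D-RR is the minibatch reshuffling method of [11]. Here $\rho=0$ and $R_\tau=\tau/n$, so
$$\Phi^*\asymp\frac{\sigma^2}{\mu^2nmT}\min\Big\{1,\frac\kappa T\Big\}.$$

More generally, $W=\rho I+(1-\rho)\mathbf 1\mathbf 1^\top/n$ with $n\ge2$ has $R_\tau=\tau/n+(1-1/n)\sum_{s\le\tau}\rho^{2s}$. If $\min\{m,N/\kappa\}\ge1/\gamma$, both sides of (11) have the same order. In this range (11) is the best possible bound in terms of the spectral gap.

### B. Ring

The lazy ring has eigenvalues $\cos^2(\pi j/n)$. For $n\ge3$, this gives $\gamma\asymp n^{-2}$ and $R_\tau\asymp\tau/n+\sqrt\tau$. When $\zeta=0$,
$$\Phi^*\asymp\frac{\sigma^2}{\mu^2}\times\begin{cases}\dfrac1{nmT}+\dfrac{\sqrt\kappa}{(mT)^{3/2}},&T\le\kappa,\\[2ex]\dfrac\kappa{nmT^2}+\dfrac\kappa{m^{3/2}T^2},&T\ge\kappa.\end{cases}$$
Linear speedup holds exactly when $n^2\lesssim m\min\{1,T/\kappa\}$. On the same network, the bounds of [1] and [2] scale as $n^6/(mT^2)$ and $n^2/(mT^2)$.

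## VI. Conclusions

For strongly convex components, D-RR has a linear speedup from the first epoch on, with stepsizes that do not depend on the network. Under Assumption 3, its rate is optimal for iteration (2) over all sampling rules and nonincreasing stepsizes up to $1/L$.

The lower bound uses dimension up to $nm+1$. In fixed dimension, designed orders can beat random ones, at least for a single agent [19]. We have not determined the exact rate on irregular networks, and we have not treated the nonconvex problems also studied in [1].

## Appendix A. Proofs for the Upper Bound

The function $f_{i,\ell}-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth. Its gradient is therefore cocoercive [20, Theorem 2.1.5]:
$$\|d_{i,\ell}(u)-d_{i,\ell}(u')\|^2\le L\langle d_{i,\ell}(u)-d_{i,\ell}(u'),u-u'\rangle.\tag{14}$$
Expanding the square and using $\alpha_kL\le2\beta_k$ shows that $u\mapsto\beta_ku-\alpha_kd_{i,\ell}(u)$ is $\beta_k$-Lipschitz. Hence so is each local gradient step.

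### A. Proof of Lemma 1

Part (a) is immediate.

For (b), the condition on $K$ gives $\alpha_0\le1/(5L)$. Indices in the same epoch have equal stepsizes, so let $j$ and $k$ lie in epochs $t<t'$. Then
$$P_{j+1,k}\le\exp\Big(-\theta\sum_{s=t+1}^{t'-1}\frac1{s+K}\Big)\le\Big(\frac{t+1+K}{t'+K}\Big)^\theta.$$
As $\theta\ge4$, we get $\alpha_jP_{j+1,k}^{1/4}/\alpha_k\le(t+1+K)/(t+K)\le2$. The same integral comparison bounds $P_{0,mT}$.

For (c), write $\alpha_k=4/(\mu B_k)$, so that $20\le B_k\le B_{k+1}\le B_k+1$. Then $\beta_s^{1/4}\le1-1/B_s\le B_s/B_{s+1}$. Consequently $\alpha_jP_{j+1,k}^{1/4}\le\alpha_kB_{j+1}/B_j\le2\alpha_k$. At least $N/2$ of the first $N$ stepsizes equal $1/(5L)$, which bounds $P_{0,N}$.

The first sum in (10) telescopes to $(1-P_{0,N})/\mu$. For $r=1,2$, regularity and $\mu\alpha_k\le2(1-\beta_k^{1/2})$ give
$$\sum_{k<N}\omega_{k,N}\alpha_k^r\le(2\alpha_N)^r\sum_{k<N}\alpha_kP_{k+1,N}^{1/2}\le\frac{2(2\alpha_N)^r}\mu\sum_{k<N}\big(P_{k+1,N}^{1/2}-P_{k,N}^{1/2}\big)\le\frac{2(2\alpha_N)^r}\mu.\qquad∎$$

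### B. Proof of Lemma 2

The rows of $\mathbf g$ sum to zero, so (3) gives $\|\mathbf b^k\|\le2(1-\chi)\alpha_k\rho\zeta/\gamma$. Since $\mathbf b^k$ is deterministic and $\mathbb E\mathbf y^k=0$, it remains to prove $\mathbb E\|\mathbf y^k\|^2\le160\alpha_k^2V$.

The vectors $\xi_i^j$ are centered, and they are independent across agents and epochs. Within an epoch they are exchangeable and sum to zero, so
$$\mathbb E\langle\xi_i^j,\xi_i^{j'}\rangle=-\frac{\sigma_i^2}{m-1}\qquad(j\ne j'\text{ in the same epoch}).\tag{15}$$
For an epoch $J$ and scalars $c_j$ with mean $\bar c_J$ over $J$, it follows that
$$\mathbb E\Big\|\sum_{j\in J}c_j\xi_i^j\Big\|^2=\frac{m\sigma_i^2}{m-1}\sum_{j\in J}(c_j-\bar c_J)^2.$$

Let $A(\lambda)$ be $\lambda^{2\tau}$ or $0$, according to the choice of $A$. Set $c_j=\omega_{j,k}\lambda^{k-j}(1-A(\lambda))$ for $j<k$, and $c_j=0$ for $j\ge k$. Diagonalizing $W$ gives
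$$\mathbb E\|\mathbf y^k\|^2\le2\int G\,d\nu,\qquad G(\lambda):=\sum_J\sum_{j\in J}(c_j-\bar c_J)^2\le4\alpha_k^2(1-A(\lambda))^2\sum_{s=1}^k\lambda^{2s}.\tag{16}$$

Suppose first that $A=W^{2\tau}$. Then $G(1)=0$. For $|\lambda|<1$ we have $(1-\lambda^{2\tau})\sum_{s\ge1}\lambda^{2s}=\sum_{s=1}^\tau\lambda^{2s}$. Hence $\mathbb E\|\mathbf y^k\|^2\le8\alpha_k^2V_\tau$.

Now suppose that $A=0$. We distinguish three cases.

*Case 1: $\lambda<0$.* By (16), $G\le4\alpha_k^2\lambda^2/(1-\lambda^2)$.

*Case 2: $\lambda\ge0$ and $\lambda^2\le1-1/m$.* Here $\lambda^{2m}\le1/2$, so (16) gives $G\le8\alpha_k^2\sum_{s=1}^m\lambda^{2s}$.

*Case 3: $\lambda>0$ and $\lambda^2>1-1/m$.* Here $\sum_{s=1}^m\lambda^{2s}\ge m/4$. For $j<k$ write $c_j=\alpha_jp_j$, where $p_j=P_{j+1,k}\lambda^{k-j}\in(0,1]$ is nondecreasing in $j$. By regularity, for $j+1<k$,
$$c_{j+1}-c_j\le\alpha_{j+1}(p_{j+1}-p_j)\le2\alpha_kp_{j+1}^{-1/4}(p_{j+1}-p_j).$$
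The positive increments thus sum to at most $2\alpha_k\int_0^1p^{-1/4}dp=8\alpha_k/3$. Since $0\le c_j\le2\alpha_k$, the total variation of $c_0,\dots,c_{k-1}$ is at most $8\alpha_k$.

An epoch contained in $[0,k)$ contributes to $G$ at most $m/4$ times the squared oscillation of $c_j$ on it. Together these epochs contribute at most $16m\alpha_k^2$. The epoch containing $k$ contributes at most $4m\alpha_k^2$. Hence $G\le20m\alpha_k^2\le80\alpha_k^2\sum_{s=1}^m\lambda^{2s}$.

Integrating the three bounds gives $\mathbb E\|\mathbf y^k\|^2\le160\alpha_k^2(V_m+V^-)$. ∎

### C. Proof of Lemma 3

Only the case $A=W^{2\tau}$ needs proof. We treat the three parts of $\mathbf e^k=\mathbf u^k-\mathbf y^k-\mathbf b^k$, beginning with $\mathbf u^k$.

**Step 1: Exchange two samples.** Fix an agent $i$ and an iteration $j$ in the epoch of $k$. Let $\mathbf u^{s,(j)}$, $s\ge0$, be the trajectory obtained by exchanging $\pi_i^j$ and $\pi_i^k$ and keeping all other indices. The exchange preserves the joint law of the indices, so
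$$\mathbb E\langle(A\mathbf u^{k,(j)})_i,\xi_i^k\rangle=\mathbb E\langle(A\mathbf u^k)_i,\xi_i^j\rangle.$$
The right-hand sides sum to zero over the epoch. Also $\mathbf u^{k,(j)}=\mathbf u^k$ for $j\ge k$. Therefore
$$\mathbb E\langle(A\mathbf u^k)_i,\xi_i^k\rangle=\frac1m\sum_{j=k_0}^{k-1}\mathbb E\big\langle\big(A(\mathbf u^k-\mathbf u^{k,(j)})\big)_i,\xi_i^k\big\rangle.\tag{17}$$

**Step 2: Follow the perturbation.** Fix $j$ with $k_0\le j<k$, and let $\boldsymbol\delta^s=\mathbf u^s-\mathbf u^{s,(j)}$. The trajectories agree up to time $j$, and $\delta_l^{j+1}=\alpha_jw_{li}v$ for every agent $l$, where
$$v=\xi_i^k-\xi_i^j+d_{i,\pi_i^k}(u_i^j)-d_i^j.$$
For $j<s<k$ both trajectories use the same components. The local steps are $\beta_s$-Lipschitz and $W$ is nonnegative, so $\|\delta_l^{s+1}\|\le\beta_s\sum_{l'}w_{ll'}\|\delta_{l'}^s\|$. By induction, $\|\delta_l^k\|\le\omega_{j,k}(W^{k-j})_{li}\|v\|$. As $A$ is also nonnegative,
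$$\|(A\boldsymbol\delta^k)_i\|\le\omega_{j,k}(W^{2\tau+k-j})_{ii}\|v\|\le\omega_{j,k}A_{ii}\|v\|.\tag{18}$$
The last inequality holds because $\lambda^{2\tau+k-j}\le\lambda^{2\tau}$ on $[-1,1]$.

**Step 3: Take expectations.** The exchange does not change $u_i^j$. Hence $d_{i,\pi_i^k}(u_i^j)$ has the same law as $d_i^j$. By the Cauchy–Schwarz and Minkowski inequalities,
$$\mathbb E\big[\|v\|\,\|\xi_i^k\|\big]\le\sigma_i\Big(2\sigma_i+2\sqrt{\mathbb E\|d_i^j\|^2}\Big)\le3\sigma_i^2+\mathbb E\|d_i^j\|^2.$$
Insert this and (18) into (17), and average over $i$. Since $A$ is symmetric and $A_{ii}\le1$,
$$\big|\mathbb E\langle\mathbf u^k,A\boldsymbol\xi^k\rangle\big|\le\frac1m\sum_{j=k_0}^{k-1}\omega_{j,k}\big(3q+\mathbb E\|\mathbf d^j\|^2\big).$$

**Step 4: The linear parts.** We have $\mathbb E\langle\mathbf b^k,A\boldsymbol\xi^k\rangle=0$. By (15),
$$\big|\mathbb E\langle\mathbf y^k,A\boldsymbol\xi^k\rangle\big|\le\frac1{m-1}\sum_{j=k_0}^{k-1}\omega_{j,k}\int|\lambda|^{2\tau+k-j}(1-\lambda^{2\tau})\,d\nu\le\frac{2q}m\sum_{j=k_0}^{k-1}\omega_{j,k}.$$
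Add the two bounds and use $\omega_{j,k}\le2\alpha_k$ in the terms containing $q$. ∎

### D. Proof of Lemma 4

We drop the index $k$ and put $\mathbf w=\beta\mathbf e-\alpha(\mathbf d+A\boldsymbol\xi)$. Split $\mathbf w=\bar{\mathbf w}+\mathbf w^\perp$ into its average over agents and the remainder. By (7),
$$\|\mathbf e^{k+1}\|^2\le\|\bar{\mathbf w}\|^2+\rho^2\|\mathbf w^\perp-\chi\alpha\mathbf g\|^2\le\frac{\|\mathbf w\|^2}\beta+\frac{\chi\alpha^2\rho^2\zeta^2}{1-\beta\rho^2}.$$
The second step is trivial if $\rho=0$. Otherwise it is the inequality $\|x+x'\|^2\le\|x\|^2/t+\|x'\|^2/(1-t)$ with $t=\beta\rho^2$. Note that $1-\beta\rho^2\ge\max\{\gamma,\mu\alpha\}$.

Expanding the square and using (3),
$$\frac{\|\mathbf w\|^2}\beta\le\beta\|\mathbf e\|^2-2\alpha\langle\mathbf e,\mathbf d\rangle-2\alpha\langle\mathbf e,A\boldsymbol\xi\rangle+\frac\alpha{2L}\|\mathbf d\|^2+\frac52\alpha^2\|A\boldsymbol\xi\|^2.$$
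By (14) with $u'=0$ and Young's inequality,
$$\langle\mathbf e,\mathbf d\rangle=\langle\mathbf u,\mathbf d\rangle-\langle\mathbf y+\mathbf b,\mathbf d\rangle\ge\frac1{2L}\|\mathbf d\|^2-\frac L2\|\mathbf y+\mathbf b\|^2.$$
Independence across agents gives $\mathbb E\|A\boldsymbol\xi\|^2=\frac1n\sum_i\sigma_i^2(A^2)_{ii}\le q$. Take expectations and apply Lemmas 2 and 3. The coefficient of $\alpha^2q$ is $20+\frac52\le23$. ∎

## Appendix B. Proofs for the Lower Bound

### A. Proof of Lemma 5

For $z\ge0$ we have $\operatorname{dist}(x,\mathcal K)=(\|u\|-cz)_+/\sqrt{1+c^2}$. Put $\Lambda=(L'-\mu)/(1+c^2)$, which lies in $[L'/3,\,L'-\mu]$. For $z\ge0$,
$$\nabla_u\varphi=\mu u+\Lambda(\|u\|-cz)_+\frac u{\|u\|},\qquad\partial_z\varphi=\mu z-\Lambda c(\|u\|-cz)_+,$$
with $\nabla_u\varphi=0$ at $u=0$. Thus $z-\alpha_k\partial_z\varphi\ge0$, and all $z_i^k$ remain nonnegative. The first claim follows.

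Since $\Lambda c^2\le\mu$ and $\Lambda c\ge\sqrt{\mu L'}/3$, averaging the update over agents gives
$$\bar z^{k+1}\ge(1-2\mu\alpha_k)\bar z^k+\tfrac13\sqrt{\mu L'}\,\alpha_kr_k.$$
We have $1-2\mu\alpha_s\ge e^{-4\mu\alpha_s}$, and the mass after any $k\in\mathcal I$ is at most $13/4$. Unrolling gives $\bar z^N\ge\frac13e^{-13}\sqrt{\mu L'}\sum_{k\in\mathcal I}\alpha_kr_k$. ∎

### B. Proof of Lemma 6

Let $(\epsilon_{i,\ell})$ be an orthonormal basis of $\mathbb R^{nm}$, and set
$$\xi_{i,\ell}=\sigma\sqrt{\frac m{m-1}}\Big(\epsilon_{i,\ell}-\frac1m\sum_{\ell'}\epsilon_{i,\ell'}\Big).$$
These vectors have norm $\sigma$ and sum to zero for each agent. Vectors of different agents are orthogonal. Write $\tau^*=\min\{m,\tau(a)\}$.

**Step 1: Find an interval of comparable stepsizes.** Partition $\mathcal I$ into the intervals $\mathcal I_j=\{k\in\mathcal I:2^ja\le\alpha_k<2^{j+1}a\}$, $j\ge0$. As all stepsizes are at most $1/L$, the intervals with exactly one element have total mass at most $3\mu/L\le3/4$. The others therefore have total mass at least $1$.

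Since $\sum_j2^{-j/3}<5$, some $\mathcal I_j$ has length $n'\ge2$ and mass $M\ge2^{-j/3}/5$. Fix this $j$, and put
$$b=2^ja,\qquad s=\min\{\lfloor n'/2\rfloor,\ \tau(b),\ \lfloor m/2\rfloor\}.$$
Then $1\le s\le\tau^*$, $bLs\le2$ and $n'b\ge M/(2\mu)$.

Using $\tau^*\le2/(aL)$ and $\kappa\ge4$, the three entries of the minimum are at least $2^{-j}M\tau^*/3$, $2^{-j}\tau^*/2$ and $\tau^*/3$, respectively. Since $M\le9/4$ and $R_s\ge(s/\tau^*)R_{\tau^*}$,
$$R_s\ge\tfrac17\,2^{-j}M\,R_{\tau^*}.\tag{19}$$

**Step 2: Noise cannot cancel within a window.** Let $k$ and $k+s$ lie in $\mathcal I_j$. For an agent $l$, set
$$Y_l=\sum_{t=k}^{k+s-1}\sum_i\alpha_t(W^{k+s-t})_{li}\,\xi_i^t=\sum_{i,\ell}C_{i,\ell}\,\xi_{i,\ell},$$
where $C_{i,\ell}$ collects the nonnegative coefficients with $\pi_i^t=\ell$. For each $i$, at most $m/2$ of the $C_{i,\ell}$ are nonzero. Hence $(\sum_\ell C_{i,\ell})^2\le\frac m2\sum_\ell C_{i,\ell}^2$, and
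$$\|Y_l\|^2=\frac{m\sigma^2}{m-1}\sum_i\Big(\sum_\ell C_{i,\ell}^2-\frac1m\Big(\sum_\ell C_{i,\ell}\Big)^2\Big)\ge\frac{\sigma^2}2\sum_{t,i}\alpha_t^2(W^{k+s-t})_{li}^2\ge\frac{\sigma^2b^2R_s}2.\tag{20}$$
The last step uses walk-regularity, in the form $\sum_i(W^t)_{li}^2=(W^{2t})_{ll}=\frac1n\operatorname{tr}W^{2t}$.

**Step 3: Pass to the iterates.** Unrolling (2) and using Lemma 5,
$$Y_l=(W^s\mathbf u^k)_l-u_l^{k+s}-\sum_{t=k}^{k+s-1}\sum_i\alpha_t(W^{k+s-t})_{li}\,\eta_i^tu_i^t.$$
Take norms and average over $l$. Since $W$ is doubly stochastic, (20) gives
$$\sigma b\sqrt{R_s/2}\le r_k+r_{k+s}+2bL\sum_{t=k}^{k+s-1}r_t.$$
Sum this over the $n'-s\ge n'/2$ admissible values of $k$. Each $r_t$ receives a total coefficient of at most $2+2bLs\le6$. With (19),
$$\sum_{k\in\mathcal I}\alpha_kr_k\ge\frac{n'b^2\sigma}{12}\sqrt{R_s/2}\gtrsim\frac{a\sigma}\mu\,2^{j/2}M^{3/2}\sqrt{R_{\tau^*}}\ge5^{-3/2}\,\frac{a\sigma}\mu\sqrt{R_{\tau^*}}.$$

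**Step 4: Independent sampling.** For DSGD, take $\tau^*=\tau(a)$ and omit $\lfloor m/2\rfloor$ from the definition of $s$. Then (19) still holds. Now $Y_l$ is a sum of independent centered vectors $\psi_1,\psi_2,\dots$ with deterministic norms. Put $v=\sum_h\|\psi_h\|^2\ge\sigma^2b^2R_s$. Then $\mathbb E\|Y_l\|^2=v$ and
$$\mathbb E\|Y_l\|^4=v^2+4\sum_{h<h'}\mathbb E\langle\psi_h,\psi_{h'}\rangle^2\le3v^2.$$
Hölder's inequality gives $\mathbb E\|Y_l\|\ge\sqrt{v/3}$. Use this in place of (20) and repeat Step 3 in expectation. ∎

### C. Proof of Lemma 7

Since $W$ is positive semidefinite, $\rho$ is one of its eigenvalues. The orthogonal projector onto the corresponding eigenspace is a polynomial in $W$, so its diagonal is constant. Its columns therefore have equal norms. Rescaling them gives unit vectors $v_1,\dots,v_n\in\mathbb R^n$ with
$$\sum_iv_i=0,\qquad\sum_jw_{ij}v_j=\rho v_i.$$

Set $g_i=\zeta v_i$. By induction and Lemma 5, the numbers $z_i^k$ and $\eta_i^k=:\eta^k$ do not depend on $i$, we have $u_i^k=-r_kv_i$, and
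$$r_{k+1}=\rho\big((1-\alpha_k\eta^k)r_k+\alpha_k\zeta\big)\ge\rho\big((1-\alpha_kL')r_k+\alpha_k\zeta\big).$$

Let $r^*=\rho a\zeta/(\gamma+aL')$. Whenever $\alpha_k\ge a$, we have $\rho\alpha_k\zeta\ge(\gamma+\alpha_kL')r^*$, and therefore
$$r^*-r_{k+1}\le\rho(1-\alpha_kL')(r^*-r_k).$$
This applies to all iterations up to the end of $\mathcal I$. The mass before $\mathcal I$ is at least $1$, so $r_k\ge(1-e^{-1})r^*\ge r^*/2$ for $k\in\mathcal I$. Since $\mathcal I$ has mass at least $2$, we conclude that $\sum_{k\in\mathcal I}\alpha_kr_k\ge r^*/\mu$. ∎
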